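# ROUTING WITHOUT THE RESET: MINIMAX COMPETENCE TRACKING UNDER DRIFT AND SPARSE AUDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

A competence router chooses among $K$ frozen experts from a $d$-dimensional context and sees their losses only on a random fraction $p$ of rounds. The existing recovery theorem for this problem needs a known reset time, followed by exactly linear and constant relative competence. We remove these requirements and determine the minimax excess up to logarithmic factors, for adaptively chosen contexts. On every interval of length $n$ where the linear parameters have path length $V$, and $pn\gtrsim d^2(1+V)$, one deterministic router attains the optimal total excess
$$\widetilde\Theta\Big(\min\{K,d^2\}^{1/4}\big(\sqrt{dn/p}+d^{1/6}V^{1/3}n^{2/3}p^{-1/3}\big)\Big).$$
It knows neither the interval nor $V$. It is also optimal under an unknown approximation error. The known-reset ridge selector is provably suboptimal, by a factor as large as $d^{1/4}$ up to logarithms. A guarded version of our router keeps the optimal total on stationary regimes and recovers the known-reset bound at every round, up to a constant and a logarithm of the horizon. The optimal routers do not run in polynomial time.

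## 1 Introduction

The best member of a frozen library of imputers can change as a stream evolves. Anonymous (2026), which we call the CCR paper, models this as *continual competence routing*: a router picks an expert, and an occasional audit then reveals every expert's loss.

Its main result has two halves. At $j$ rounds after a reset, any router can be forced to have expected excess $\Delta(1-p)^j$, where $2\Delta\le1$ is the gap between two experts. Conversely, ridge regression restarted at the true reset has excess of order $\sqrt{\Gamma u}$, where $\Gamma$ is the log-determinant of the post-reset design and $u$ is the leverage of the current context.

The two halves are far apart. Over $n$ rounds, the lower bound sums to at most $1/(2p)$, and the upper bound sums to $\widetilde O(d\sqrt{n/p})$. The upper bound also belongs to a selector that is told the reset, and the CCR paper explicitly claims no dynamic-regret guarantee.

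Closing the gap takes more than finding the right window. Contexts may depend on earlier audits, so they can point toward the estimation error of one expert after another. Moreover, a small drift in a heavily sampled direction can invalidate a ridge estimate that is still useful in other directions. Our router corrects each expert's estimate separately and limits the confidence that any direction can accumulate.

We prove three things.

1. **A minimax law.** We give upper and lower bounds, matching up to logarithms, in the library size, dimension, audit rate, interval length, path length and approximation error (Theorems 1 and 3). The upper bound holds on all intervals at once.
2. **A separation from fresh ridge.** Even with the true reset and any regularization, the ridge selector can have total excess $\Omega(\sqrt{\min\{K,d\}\,dn/p})$ (Proposition 2). At $K=d$ this is $d\sqrt{n/p}$, against our $\widetilde O(d^{3/4}\sqrt{n/p})$.
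3. **Per-round recovery without the reset.** A single router has both the fresh-geometry bound at every round and the optimal total on every stationary regime (Theorem 4).

## 2 Related Work

**Routing with limited feedback.** Random label queries go back to label-efficient prediction (Cesa-Bianchi et al., 2005). Wei et al. (2026) study stationary linear routing in which the learner chooses $m$ full-information observations. They prove regret $\widetilde O(dT/\sqrt m)$ and a lower bound smaller by $\sqrt d$. Their feedback agrees with ours when every round is observed. In that case our results give the optimal rate for adaptive contexts, and it depends polynomially on $K$. A separate online regression for each expert (Vovk, 2001; Azoury and Warmuth, 2001) gives $\widetilde O(\sqrt{Kdn/p})$ in a stationary regime.

**Adaptive contexts.** The technically closest work is Jin (2026), who obtains the rate $\widetilde\Theta(K^{1/4}\sqrt{dT})$ for stationary, well-specified linear bandits with adaptive menus of $K\le d$ actions. Two devices used here are due to that paper:

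- the enumeration of *repair sequences*, a relative of the expert construction of Ben-David et al. (2009);
- Gaussian contexts that are secretly correlated with the posterior error.

Jin's actions share one parameter, whereas our experts each have their own. Embedding our problem in that model gives only $\widetilde O(K^{3/4}\sqrt{dT})$ at $p=1$. Jin's lower bound relies on bandit feedback and does not cover full audits.

**Drift and misspecification.** Dynamic regression is studied by Jacobsen and Cutkosky (2024) and Zhang et al. (2025). The squared-loss regret $\widetilde O(d\,n^{1/3}V^{2/3})$ of the latter, applied to each expert at $p=1$, leads to a drift term $\sqrt{Kd}\,V^{1/3}n^{2/3}$. Our coefficient is $\min\{K,d^2\}^{1/4}d^{1/6}$. Hu et al. (2026) treat drift as misspecification in linear bandits. Keeping a least-squares covariance bounded below is an established tracking device (see Moroshko et al., 2015). Nearly orthogonal features, which we use in one lower bound, were used for misspecified models by Du et al. (2020) and Lattimore et al. (2020).

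**Unknown windows.** Mazzetto and Upfal (2023) and Han et al. (2024) select windows adaptively for independent data. Our guard combines intersected confidence intervals (Goldenshluger and Nemirovski, 1997), a cumulative-sum test (Page, 1954) and determinant doubling (Abbasi-Yadkori et al., 2011). Our weighting rule is a form of defensive forecasting (Vovk et al., 2005) with specialists (Freund et al., 1997).

## 3 Problem and Method

### 3.1 Competence routing under sparse audits

There are $K\ge2$ experts and $T$ rounds. Let $\mathcal G_t$ be the information available at decision time $t$. It contains all earlier feedback and a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$. The context may depend arbitrarily on the past and on the unknown parameters.

The router selects $I_t$. An indicator $A_t\sim\mathrm{Bernoulli}(p)$ is then drawn, independently of $\mathcal G_t$, of $I_t$ and of the loss vector $Y_t\in\mathbb R^K$. The router sees $Y_t$ only if $A_t=1$.

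Only loss differences matter, so we put
$$y_{i,t}=Y_{i,t}-Y_{1,t},\qquad m_t=\mathbb E[y_t\mid\mathcal G_t],\qquad \zeta_t=y_t-m_t,\qquad r_t=m_{I_t,t}-\min_i m_{i,t}.$$
Thus $r_t$ is the audit excess of the CCR paper. After scaling the losses, we assume $\mathbb E[e^{z\zeta_{i,t}}\mid\mathcal G_t]\le e^{z^2/2}$ for all real $z$. Noise may be dependent across experts.

An interval $\mathcal I=\{\tau,\dots,\tau+n-1\}$ is an **$(\epsilon,V)$-regime** if there are vectors with $\|v_{i,t}\|_2\le S$ such that
$$|m_{i,t}-x_t^\top v_{i,t}|\le\epsilon\quad(i\le K,\ t\in\mathcal I),\qquad \sum_{t=\tau}^{\tau+n-2}\max_i\|v_{i,t+1}-v_{i,t}\|_2\le V.$$
The vectors may be chosen in hindsight, and the means outside $\mathcal I$ are unrestricted. The recovery theorem of the CCR paper concerns a $(0,0)$-regime with known $\tau$.

Our routers receive $T$, $p$, $S$, a regularizer $\lambda>0$ and a level $\delta\in(0,1)$. Define
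$$L=\log\frac{8KT}{\delta},\qquad \kappa=\sqrt{2L},\qquad \gamma=L+\lambda S^2+d\log(e+T/\lambda).$$
For $z\ge0$, write $\bar z=\min\{z,\kappa\}$. The letters $c$ and $C$ denote positive universal constants.

### 3.2 Capped memories and repairs

Every interval $\mathcal I$, with start $\tau$ and length $n$, has a memory with cap
$$h=\lambda+(2pn+L)/\gamma .$$
Start from $H_\tau=\lambda I$ and let $H_t^+=H_t+A_tx_tx_t^\top$. Obtain $H_{t+1}$ from $H_t^+$ by lowering every eigenvalue above $h$ to $h$. Put $w_t=(x_t^\top H_t^{-1}x_t)^{1/2}$.

An *adviser* $\omega$ consists of:

- an interval $\mathcal I$;
- a tolerance $\epsilon'\in\{1/T,2/T,\dots,1\}$;
- a step $\beta>0$ with $\beta^2\in\{1,\dots,T\}$;
- a list of $k\le T$ repairs $(t,i,\varsigma)\in[T]\times[K]\times\{\pm1\}$, with repetitions allowed.

The adviser holds vectors $\theta_1,\dots,\theta_K$, initially zero. At round $t\in\mathcal I$, each listed repair $(t,i,\varsigma)$ adds $\varsigma\beta H_t^{-1}x_t/w_t$ to $\theta_i$, or nothing if $x_t=0$. The adviser then announces the box
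$$B_{\omega,t}=\{z\in\mathbb R^K:\ |z_i-x_t^\top\theta_i|\le\epsilon'+2\beta w_t\ \text{for all }i\}.$$
After feedback it updates
$$\theta_i\leftarrow\theta_i+A_t(H_t^+)^{-1}x_t\,(y_{i,t}-x_t^\top\theta_i).$$
Outside $\mathcal I$ it announces $\mathbb R^K$.

### 3.3 Adaptive adviser weights

An adviser with $k$ repairs starts with weight $W_\omega=\pi_\omega=\frac12T^{-4}(4KT)^{-k}$. Hence
$$\sum_\omega\pi_\omega\le1,\qquad \log(1/\pi_\omega)\le(k+4)L.\tag{1}$$
Let $\chi(D)=\int_0^D\bar z\,dz$. The forecast is
$$\widehat m_t\in\arg\min_z\sum_\omega W_\omega\,\chi\big(\operatorname{dist}_\infty(z,B_{\omega,t})\big).$$
This objective is finite, convex and coercive. We can therefore choose subgradients $-g_{\omega,t}$ of $\chi(\operatorname{dist}_\infty(\cdot,B_{\omega,t}))$ at $\widehat m_t$ such that
$$\sum_\omega W_\omega g_{\omega,t}=0.\tag{2}$$
Ties in both choices are resolved by least norm.

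The **basic router** selects $I_t\in\arg\min_i\widehat m_{i,t}$. On an audited round, it clips each coordinate of $y_t-\widehat m_t$ to $[-2\kappa,2\kappa]$, calls the result $\psi_t$, and sets
$$W_\omega\leftarrow W_\omega\Big(1+\frac{\langle g_{\omega,t},\psi_t\rangle}{16L}\Big).$$

### 3.4 Guarded deployment

For $a\le t$, define
$$G_{a,t}=\lambda I+\sum_{s=a}^{t-1}A_sx_sx_s^\top,\qquad \Gamma_{a,t}=\log\frac{\det G_{a,t}}{\lambda^d},\qquad u_{a,t}=x_t^\top G_{a,t}^{-1}x_t,$$
$$b_{a,t}=\big(\sqrt{\Gamma_{a,t}+2L}+\sqrt\lambda\,S\big)\sqrt{u_{a,t}}.$$
Let $\mathcal C_{a,t}$ be the box of half-width $b_{a,t}$ around the ridge predictions $x_t^\top G_{a,t}^{-1}\sum_{s=a}^{t-1}A_sx_sy_{i,s}$, $i\le K$.

The guard keeps a pointer $a$, initially $1$. To *advance* at round $t$ is to replace $a$ by the largest $a'\in\{a+1,\dots,t\}$ with $\Gamma_{a',t}\ge\Gamma_{a+1,t}-\log2$. A *phase* is a maximal run of rounds whose decisions use the same pointer. At round $t$, the **guarded router** acts as follows.

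1. It advances once if round $t-1$ raised an alarm. It then advances until $\bigcap_{a\le a'\le t}\mathcal C_{a',t}$ is nonempty, which holds at the latest when $a=t$.
2. It projects $\widehat m_t$ coordinatewise onto this intersection, obtaining $\widetilde m_t$, and selects $I_t\in\arg\min_i\widetilde m_{i,t}$.
3. It sets $E_t=\|\widehat m_t-\widetilde m_t\|_\infty$ and picks a coordinate $i_t$ and sign $\varsigma_t$ with $\varsigma_t(\widehat m_{i_t,t}-\widetilde m_{i_t,t})=E_t$. Let
$$Z_t=\bar E_t\,\varsigma_t(y_{i_t,t}-\widetilde m_{i_t,t})-\bar E_t^2/4.$$
It raises an alarm if $\sum_{s'=s}^tA_{s'}Z_{s'}>2L$ for some round $s$ of the current phase.

## 4 How Long Competence Evidence Stays Fresh

The minimax statements use the normalization $S=1$. Given $n$, $\epsilon$ and $V\le n$, define the *freshness horizon*
$$n_*=\max\Big\{\ell\in[n]:\ \frac{V\ell}{n}\le\sqrt d\,\Big(\epsilon+\sqrt{\frac d{p\ell}}\Big)\Big\}.$$
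Set
$$\epsilon_*=\epsilon+\sqrt{\frac d{pn_*}},\qquad \Psi=\epsilon+\min\Big\{\sqrt d\,\epsilon_*,\ \sqrt{\epsilon_*}\,\Big(\frac{Kd}{pn_*}\Big)^{1/4}\Big\}.$$
We show that $\Psi$ is the optimal average excess, up to logarithms, whenever $\sqrt d\,\epsilon_*\le1$. The proofs are in Appendices A–D.

### 4.1 The cost of a reset outlasts the first audit

**Theorem 1 (Lower bound for every router).** *Let $S=1$ and $\sqrt d\,\epsilon_*\le1$. For every possibly randomized router, even one that knows $n$, $\epsilon$ and $V$, there is an environment in which $\{1,\dots,n\}$ is an $(\epsilon,V)$-regime and*
$$\frac1n\,\mathbb E\sum_{t=1}^nr_t\ \ge\ \frac{c\,\Psi}{\sqrt{\log(Kn)}}.$$
*When $\epsilon=0$, the logarithm can be omitted.*

The hard interval may be preceded by any independent history, including one with arbitrarily strong coverage. The next result shows that restarting ridge regression at the right moment does not attain this rate.

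**Proposition 2 (Fresh ridge is suboptimal).** *Let $S=1$, let $d$ exceed a universal constant, and let $pn\ge d^3$. There is a $(0,0)$-regime of length $n$ on which, for every $\lambda>0$, selecting the smallest known-reset ridge prediction gives*
$$\mathbb E\sum_tr_t\ge c\sqrt{\min\{K,d\}\,dn/p}.$$

### 4.2 Capped memories attain the lower bound

**Theorem 3 (Optimal tracking on every interval).** *With probability at least $1-\delta$, the basic router satisfies the following on every $(\epsilon,V)$-regime $\mathcal I$ with $\epsilon\le1$. Let $n$ be the length of $\mathcal I$, let $h$ be its cap, and put*
$$R^2=\gamma+pn\epsilon^2+hV^2,\qquad Q=\min\{\gamma R^2,\ LR\sqrt{K\gamma}\}.$$
*Then*
$$\sum_{t\in\mathcal I}\min\{r_t,1\}^2\le C\,(n\epsilon^2+Q/p).\tag{3}$$
*In particular, if $S=\lambda=1$ and $\sqrt d\,\epsilon_*\le1$, then*
$$\frac1n\sum_{t\in\mathcal I}r_t\le\Big(\frac1n\sum_{t\in\mathcal I}r_t^2\Big)^{1/2}\le CL\,\Psi.\tag{4}$$

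For $\epsilon=0$ we have $n_*\asymp\min\{n,(dn/(V\sqrt p))^{2/3}\}$, which gives the rate in the abstract.

For $V=0$ and $K\le d^2$, write $\nu_0=\sqrt{d/(pn)}$. There are three ranges.

| Approximation error | Optimal average excess, up to logarithms |
|---|---|
| $\epsilon\le\nu_0$ | $K^{1/4}\nu_0$ |
| $\nu_0\le\epsilon\le\sqrt K\,\nu_0$ | $K^{1/4}\sqrt{\epsilon\nu_0}$ |
| $\epsilon\ge\sqrt K\,\nu_0$ | $\epsilon$ |

Drift and approximation error thus enter on different scales. Over one freshness horizon, the parameters may move by $\sqrt d\,\epsilon_*$ without changing the rate. Such a movement can shift a single prediction by $\sqrt d$ times the tolerated residual.

### 4.3 Per-round recovery needs no reset oracle

**Theorem 4 (Reset-free fresh-geometry recovery).** *For any $S,\lambda>0$, with probability at least $1-\delta$, the guarded router satisfies the following on every $(0,0)$-regime $\mathcal I$ with start $\tau$:*
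$$r_t\le6\big(\sqrt{\Gamma_{\tau,t}+2L}+\sqrt\lambda\,S\big)\sqrt{u_{\tau,t}}\qquad\text{for all }t\in\mathcal I,\tag{5}$$
$$\sum_{t\in\mathcal I}\min\{r_t,1\}^2\le\frac{C\gamma}{p}\min\{\gamma,\ L\sqrt K\}.\tag{6}$$

Bound (5) uses the same post-reset design as Theorem 2 of the CCR paper. It differs by a constant, a $\log T$ term under the root, and the usual relaxation $\lambda\|G^{-1}x\|_2\le\sqrt{\lambda u}$ of the ridge bias.

Bound (6) is the further gain. Take $S=\lambda=1$ and $\Delta\le1$. The number of rounds in a regime with excess at least $\Delta$ is
$$\widetilde O\big(d\min\{\sqrt K,d\}/(p\Delta^2)\big),$$
whereas summing the known-reset radius gives $\widetilde O(d^2/(p\Delta^2))$. On a stream of $J$ such regimes, Cauchy–Schwarz gives total excess $\widetilde O(\min\{K,d^2\}^{1/4}\sqrt{JdT/p})$. Independent copies of Lemma 8 show that this is tight when $p\lfloor T/J\rfloor\ge d^2$.

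## 5 Discussion and Limitations

**Library size.** An audit reveals every loss, so one might expect only logarithmic dependence on $K$. However, each expert has its own estimation error, and adaptive contexts can exploit these errors in turn. The resulting factor grows as $K^{1/4}$ until $K$ reaches $d^2$.

**Scope.** The adviser family is exponentially large. Bound (5) alone is attainable in polynomial time, since its proof allows any forecast $\widehat m_t$, such as zero. Optimality under gradual drift and approximation error is proved for the basic router only. The bounds match in the range $\sqrt d\,\epsilon_*\le1$, and the lower bounds use Gaussian noise. We have not optimized constants, and we report no experiments.

## 6 Conclusion

Knowing the reset time improves the minimax excess by at most logarithmic factors in the range studied here. The rate is determined by the freshness horizon, the approximation error and the library size. Whether a polynomial-time router can attain it remains open.

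## A The Confidence Event

Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

If $g_t\in\mathbb R^K$ is $\mathcal G_t$-measurable, Jensen's inequality shows that $\langle g_t,\zeta_t\rangle$ is conditionally $\|g_t\|_1$-sub-Gaussian. Fix a starting round $a$ and apply Ville's inequality with exponential parameter $1/2$. With probability at least $1-e^{-z}$,
$$\sum_{s=a}^tA_s\langle g_s,\zeta_s\rangle\le\frac14\sum_{s=a}^tA_s\|g_s\|_1^2+2z\qquad\text{for all }t\ge a.\tag{7}$$

We use the following events.

**(E1)** For all $i$ and $t$, $|\zeta_{i,t}|\le\kappa$. This fails with probability at most $2KTe^{-L}$.

**(E2)** For all $i$ and $a\le t$,
$$\Big\|\sum_{s=a}^{t-1}A_sx_s\zeta_{i,s}\Big\|_{G_{a,t}^{-1}}^2\le\Gamma_{a,t}+2L.$$
For fixed $i$ and $a$, this is Theorem 1 of Abbasi-Yadkori et al. (2011) at level $e^{-L}$. The failure probability is at most $KTe^{-L}$.

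**(E3)** For every adviser, (7) holds with $a=1$, $g_s=-g_{\omega,s}$ and $z=L+\log(1/\pi_\omega)$. By (1), the failure probability is at most $e^{-L}$.

**(E4)** For the guarded router, on every interval,
$$\Big|\sum A_t\bar E_t\varsigma_t\zeta_{i_t,t}\Big|\le\frac14\sum A_t\bar E_t^2+2L.$$
By (7), the failure probability is at most $2Te^{-L}$.

**(E5)** On every interval, with $n$ denoting its length,
$$\sum A_t\le2pn+L,\qquad \sum\bar r_t^2\le\frac2p\Big(\sum A_t\bar r_t^2+2L^2\Big).$$
Indeed, $\mathbb Ee^{A_t}\le e^{2p}$. Also, $X_t=\bar r_t^2/(2L)\in[0,1]$ is $\mathcal G_t$-measurable, so $\mathbb E[e^{-A_tX_t}\mid\mathcal G_t]\le e^{-pX_t/2}$. Ville's inequality from each starting round bounds the failure probability by $2Te^{-L}$.

Lemma 6 adds one event that fails with probability at most $e^{-L}$. The total failure probability is at most $(3KT+4T+2)e^{-L}\le\delta$. None of the events refers to the vectors $v_{i,t}$. Appendices B and D work on their intersection.

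## B Competence Estimation with Capped Geometry

Fix an interval $\mathcal I$ with start $\tau$ and length $n$. Let $N\le2pn+L$ be its number of audits. Sums over $t$ run over $\mathcal I$.

### B.1 The cost of the cap

**Lemma 5 (Total leverage).** $\sum_tA_t\log(1+w_t^2)\le2\gamma$.

*Proof.* By the matrix determinant lemma, the sum equals
$$\log\frac{\det H_{\tau+n}}{\lambda^d}+\sum_t\log\frac{\det H_t^+}{\det H_{t+1}}.$$
The first term is at most $d\log(1+T/\lambda)\le\gamma$. Lowering an eigenvalue $z$ to $h$ contributes $\log(z/h)\le(z-h)/h$ to the second term. Audits add trace at most $N$, and $H_{\tau+n}\succeq\lambda I$, so the total trace removed is at most $N$. The second term is therefore at most $N/h\le\gamma$. □

### B.2 A short list of repairs suffices

Call an adviser *correct* if $m_t\in B_{\omega,t}$ at every round.

**Lemma 6 (Repairs under drift).** *Outside an event of probability $e^{-L}$, the following holds on (E5). For every $(\epsilon,V)$-regime with $\epsilon\le1$, every admissible $\beta$ and every $\epsilon'\ge\epsilon$, some list of at most $2K\lfloor8R^2/\beta^2\rfloor$ repairs makes all announced boxes contain $m_t$.*

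*Proof.* Fix $i$. We maintain a decomposition $\theta_i-v_{i,t}=f+f'$, starting from $f=0$ and $f'=-v_{i,\tau}$. At an audit, each part is transformed by
$$f\mapsto(H_t^+)^{-1}(H_tf+x_t\xi).$$
The input is $\xi=\zeta_{i,t}$ for $f$, and $\xi=m_{i,t}-x_t^\top v_{i,t}$ for $f'$. Between rounds, $v_{i,t}-v_{i,t+1}$ is added to $f'$. By linearity, these rules reproduce the adviser's update.

Before the box is announced, repair each part as follows. While $|x_t^\top f|>\beta w_t$, list a repair with $\varsigma=-\operatorname{sign}(x_t^\top f)$ and add its increment to $f$. Do the same for $f'$. Each repair changes the squared $H_t$-norm of its part by
$$\beta^2-2\beta|x_t^\top f|/w_t<-\beta^2,$$
so the loops terminate. Afterwards $|x_t^\top\theta_i-m_{i,t}|\le\epsilon+2\beta w_t$, as required.

It remains to count the repairs. Let $\Phi$ be the squared norm of $f$ in the current matrix, plus $\beta^2$ times the number of its repairs so far. Define $\Phi'$ likewise for $f'$. Neither repairs nor capping increase these potentials. By the Sherman–Morrison formula, an audit changes $\Phi$ by
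$$\iota=\xi^2-\frac{(\xi-x_t^\top f)^2}{1+w_t^2},\tag{8}$$
and the same formula holds for $\Phi'$.

*The noise part.* For an auxiliary variable $U\sim\mathcal N(x_t^\top f,w_t^2)$, Gaussian integration gives
$$\frac{e^{\iota/2}}{\sqrt{1+w_t^2}}=\mathbb E_U\,e^{U\zeta_{i,t}-U^2/2}.$$
After its repairs, $f$ is $\mathcal G_t$-measurable, so the right side has conditional mean at most $1$. Thus $\exp\big(\frac12\Phi-\frac12\sum_sA_s\log(1+w_s^2)\big)$, with the sum taken over completed rounds of $\mathcal I$, is a supermartingale started at $1$.

This process is determined by $(\mathcal I,\beta,i)$ and does not involve the vectors $v_{i,t}$. Apply Ville's inequality with $z=3L$ to each of the at most $KT^3$ triples. Outside probability $KT^3e^{-3L}\le e^{-L}$, Lemma 5 gives $\Phi\le2\gamma+6L\le8R^2$.

*The remaining part.* Initially $\Phi'\le\lambda S^2$. By (8), an audit adds at most $\epsilon^2$. Since $H_{t+1}\preceq hI$, a drift step adds at most $\sqrt h\,\|v_{i,t+1}-v_{i,t}\|_2$ to $\sqrt{\Phi'}$. Induction with the triangle inequality gives
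$$\sqrt{\Phi'}\le\sqrt{\lambda S^2+N\epsilon^2}+\sqrt h\,V.$$
Since $N\epsilon^2\le2pn\epsilon^2+L$, this yields $\Phi'\le4R^2$.

Each of the $2K$ parts therefore needs at most $\lfloor8R^2/\beta^2\rfloor$ repairs. □

### B.3 The forecast follows every correct adviser

Let $D_{\omega,t}=\operatorname{dist}_\infty(\widehat m_t,B_{\omega,t})$.

**Lemma 7 (Aggregation).** *Every correct adviser with $k$ repairs satisfies*
$$\sum_tA_t\bar D_{\omega,t}^2\le72L^2(k+4).$$

*Proof.* We drop the indices $\omega$ and $t$. The distance from $z$ to a box with centre $o$ and half-width $b$ is
$$\max\Big\{0,\ \max_{i,\varsigma}\varsigma(o_i-z_i)-b\Big\}.$$
If $D=0$, then $g=0$. Otherwise $g$ is $\bar D$ times a convex combination of the signed basis vectors $\varsigma e_i$ that attain this maximum at $\widehat m$. For each such pair, $\varsigma(z_i-\widehat m_i)\ge D$ for all $z$ in the box.

In particular, $\|g\|_1\le\bar D$ and $|\langle g,\psi\rangle|\le2\kappa\bar D\le4L$. Every weight multiplier thus lies in $[3/4,5/4]$. By (2), the total weight is constant, so no weight exceeds $1$.

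Now let the adviser be correct. For a maximizing pair,
$$\varsigma(y_i-\widehat m_i)\ge\bar D+\varsigma\zeta_i.$$
The right side lies in $[-2\kappa,2\kappa]$ by (E1), so the inequality survives clipping. Hence $\langle g,\psi\rangle\ge\bar D^2+\langle g,\zeta\rangle$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/4$, we get
$$16L\log\Big(1+\frac{\langle g,\psi\rangle}{16L}\Big)\ge\frac{\bar D^2}2+\langle g,\zeta\rangle.$$
Sum over audited rounds. The left side totals at most $16L\log(1/\pi_\omega)$. By (E3), (1) and $L\ge2$,
$$\frac14\sum_tA_t\bar D_{\omega,t}^2\le(16L+2)\log(1/\pi_\omega)+2L\le18L^2(k+4).\qquad\square$$

### B.4 Proof of Theorem 3

Let $F_t=\|\widehat m_t-m_t\|_\infty$. We first show that
$$\sum_tA_t\bar F_t^2\le C(Q+pn\epsilon^2).\tag{9}$$
Note that $Q\ge L\gamma\ge L^2$, because $R^2\ge\gamma\ge L$.

If $Q=\gamma R^2$, take $\beta^2=\lfloor8R^2\rfloor+1$. Otherwise take $\beta^2=\lceil LR\sqrt{K/\gamma}\,\rceil$. Put $k=2K\lfloor8R^2/\beta^2\rfloor$, which is zero in the first case. In both cases,
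$$\beta^2\gamma+L^2k\le18Q.$$
If $\beta^2>T$ or $k>T$, then $18Q>LT$, and (9) follows from $\bar F_t^2\le2L$.

Otherwise, choose an admissible $\epsilon'\in[\epsilon,\epsilon+1/T]$. Lemma 6 supplies a correct adviser with at most $k$ repairs, and for this adviser
$$F_t\le D_{\omega,t}+2\epsilon'+4\beta w_t.$$
Since $\min\{1,w^2\}\le2\log(1+w^2)$, Lemmas 5 and 7 give
$$\sum_tA_t\bar F_t^2\le3\Big(72L^2(k+4)+4N\epsilon'^2+4\gamma(16\beta^2+2L)\Big).$$
Together with $N\epsilon'^2\le4pn\epsilon^2+2L+2$, this proves (9). The basic router has $r_t\le2F_t$, so (E5) gives (3).

For (4), let $\rho=\sqrt d\,\epsilon_*\le1$. Split $\mathcal I$ greedily into maximal blocks of length at most $n_*$ and internal path length at most $\rho$. Each block except the last either has length $n_*$, or has path length above $\rho$ once the following step is included. Since $V/\rho\le n/n_*$, there are at most $3n/n_*$ blocks.

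With $S=\lambda=1$, we have $d\le\gamma\le3dL$, and each block has cap at most $2+2pn_*/d$. Using $pn_*\epsilon_*^2\ge d$, each block satisfies
$$R^2\le3dL+pn_*\epsilon^2+2+2pn_*\epsilon_*^2\le8Lpn_*\epsilon_*^2.$$
Consequently,
$$\frac Qp\le CL^2n_*\min\Big\{d\epsilon_*^2,\ \epsilon_*\sqrt{\frac{Kd}{pn_*}}\Big\}\le CL^2n_*\Psi^2.$$
Sum (3) over the blocks. Finally, $r_t\le2(1+\epsilon)\le4$, so $r_t\le4\min\{r_t,1\}$. This proves (4). □

## C Lower Bounds After a Reset

In the proof of Theorem 1, expert 1 has mean zero, and every loss has independent $\mathcal N(0,1/2)$ noise. All pairwise contrasts are then $1$-sub-Gaussian.

We use one testing fact. Suppose that, for $\ell$ rounds, a uniform sign $\varsigma$ affects the observations only by shifting one expert's loss by $\varsigma\Delta$. The divergence between the two laws is at most $4p\ell\Delta^2$. By Pinsker's inequality,
$$p\ell\Delta^2\le\tfrac18\quad\Longrightarrow\quad\text{every guess of }\varsigma\text{ errs with probability at least }\tfrac14.\tag{10}$$
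We read a selection of the shifted expert as the guess $\varsigma=-1$, and any other selection as the guess $\varsigma=+1$.

### C.1 One stationary regime

**Lemma 8 (One regime).** *Let $V=0$, so that $n_*=n$, and suppose $\rho=\sqrt d\,\epsilon_*\le1$. There is a distribution over $(\epsilon,0)$-regimes of length $n$, all with $\max_i\|v_i\|_2\le\rho/2$, under which every router has*
$$\mathbb E\sum_tr_t\ge cn\Psi/\sqrt{\log(Kn)}.$$
*The logarithm can be omitted if $\epsilon=0$.*

*Proof.* The function $z\mapsto\min\{\sqrt d\,z,\sqrt z\,(Kd/(pn))^{1/4}\}$ is concave and vanishes at zero, so it is subadditive. Hence
$$\Psi\le\epsilon+\phi+\min\{K,d^2\}^{1/4}\sqrt{\frac d{pn}},\qquad \phi=\min\Big\{\sqrt d\,\epsilon,\ \sqrt\epsilon\,\Big(\frac{Kd}{pn}\Big)^{1/4}\Big\}.$$
It suffices to give a construction for each of the three terms. Note that $pn\ge d^2$ and $\phi\le1$.

A construction with $M\le n$ blocks uses blocks of length $\ell=\lfloor n/M\rfloor$, so that $M\ell\ge n/2$. Leftover rounds have zero context and zero means.

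*Step 1: the term $\epsilon$.* Use zero contexts and zero parameters. Give expert 2 mean $\pm\epsilon$, with an independent uniform sign at each round, and give the other experts mean zero. The expected excess is $\epsilon/2$ per round.

*Step 2: the term $\phi$.* Assume $\epsilon>0$, and set
$$M=\lceil pn\phi^2\rceil,\qquad \Delta=\frac{\phi}{20\sqrt{\log(Kn)}}.$$
Assign the blocks cyclically to experts $2,\dots,K$. Each expert receives at most $k=\lceil pn\phi^2/(K-1)\rceil$ blocks, and
$$k\phi^2\le\phi^2+2pn\phi^4/K\le3d\epsilon^2.$$
Block $j$ has an independent uniform context $z_j\in\{\pm d^{-1/2}\}^d$ and an independent uniform sign $\varsigma_j$. Its assigned expert has mean $\varsigma_j\Delta$, and all others have mean zero. By (10), the expected total excess is at least $M\ell\Delta/4$. The total never exceeds $M\ell\Delta$.

Define $v_i=\Delta\sum_{j\text{ assigned to }i}\varsigma_jz_j$. For independent uniform signs and fixed Hilbert-space vectors $a_j$, Pinelis (1994, Theorem 3.5) gives
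$$\Pr\Big(\Big\|\sum_j\varsigma_ja_j\Big\|>z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_j\|a_j\|^2}\Big).$$
Given $z_j$, the residual of expert $i$ in block $j$ is a sum of at most $kd$ independent signs, each multiplied by $\Delta/d$. The event that this residual exceeds $\epsilon/2$ in absolute value, and the event $\|v_i\|_2>\sqrt d\,\epsilon/2$, therefore each have probability at most
$$2\exp\Big(-\frac{d\epsilon^2}{8k\Delta^2}\Big)\le2(Kn)^{-16}.$$
The union of all these events has probability at most $4(Kn)^{-15}\le1/8$. Conditioning on its complement gives admissible environments with expected total excess at least $M\ell\Delta/8\ge n\Delta/16$.

*Step 3: the last term, for bounded $\min\{K,d^2\}$.* Use $M=d$ blocks with contexts $e_1,\dots,e_d$. Let $\Delta=\sqrt{d/(8pn)}$ and $v_2=\Delta\sum_j\varsigma_je_j$, with independent uniform signs. All other parameters are zero. Then $\|v_2\|_2\le\rho/2$, and (10) gives expected total excess at least $n\Delta/8$.

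*Step 4: the last term, in general.* Now let $k=\min\{K-1,d^2\}$. By Step 3, we may assume that $k$, and hence $d$, exceeds a large universal constant. Set
$$\nu=\frac16\sqrt{\frac d{pn}},\qquad \alpha=\frac{\sqrt k}{2d},\qquad M=k\Big\lfloor\frac d{\sqrt k}\Big\rfloor.$$
Then $d\sqrt k/2\le M\le d^2\le n$. Draw $v_2,\dots,v_{k+1}$ independently from $\mathcal N(0,\nu^2I)$, and set the other parameters to zero. Assign the blocks cyclically to these $k$ experts, so that each receives at most $1/(2\alpha)$ blocks.

Let $\mathcal H_j$ contain the history before block $j$, together with the variables $(\xi,\varsigma)$, defined next, of all earlier blocks. We show inductively that, given $\mathcal H_j$, the random parameters are independent with laws $\mathcal N(o_l,\Sigma_l)$.

Let $i$ be the expert assigned to block $j$. Draw a uniform sign $\varsigma$ and $g\sim\mathcal N(0,I)$ independently. Adapting the planting of Jin (2026), use throughout the block the context
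$$x=\xi/\|\xi\|_2,\qquad \xi=\varsigma\sqrt\alpha\,\Sigma_i^{-1/2}(v_i-o_i)+\sqrt{1-\alpha}\,g.$$
Given $(\mathcal H_j,\varsigma)$, the vector $\xi$ is standard Gaussian. Thus $\xi$, $\varsigma$ and $\mathcal H_j$ are independent. Put
$$v_i'=v_i-\varsigma\sqrt\alpha\,\Sigma_i^{1/2}\xi,\qquad v_l'=v_l\quad(l\ne i).$$
Gaussian conditioning shows that, given $(\mathcal H_j,\xi,\varsigma)$, the vector $v_i'$ has law $\mathcal N(o_i,(1-\alpha)\Sigma_i)$, and the other parameters keep their laws. In particular, $(\mathcal H_j,v')$ is independent of $(\xi,\varsigma)$. Each audit then adds $2xx^\top$ to every precision matrix. This completes the induction.

Since $(1-\alpha)^{1/(2\alpha)}\ge1/2$, at the start of every block we have
$$\Sigma_i\preceq\nu^2I,\qquad \mathbb E\operatorname{tr}\Sigma_i^{-1}\le2(d/\nu^2+2pn)\le3d/\nu^2.$$
Jensen's inequality for $z\mapsto z^{-1/2}$ gives $\mathbb E\operatorname{tr}\Sigma_i^{1/2}/d\ge\nu/\sqrt3$.

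The mean vector in the block is $m'+\varsigma\Delta e_i$, where
$$m'_l=x^\top v'_l,\qquad \Delta=\sqrt\alpha\,\|\xi\|_2\,x^\top\Sigma_i^{1/2}x.$$
Let $\mathcal A=\{\|\xi\|_2\le2\sqrt d\}$. On this event,
$$p\ell\Delta^2\le4pn\alpha\nu^2d/M\le1/9.$$
The direction $x$ is uniform on the sphere and independent of $(\|\xi\|_2,\Sigma_i)$. Hence, for large $d$,
$$\mathbb E[\Delta\mathbf 1_{\mathcal A}]\ge\sqrt\alpha\cdot\frac{\sqrt d}2\cdot\frac\nu{\sqrt3}\ge\frac{k^{1/4}\nu}5.$$

Given $\mathcal H_j$, each $v'_l$ is Gaussian with the same mean as $v_l$ and no larger covariance. Its moment generating function is therefore at most that of $\mathcal N(0,\nu^2I)$. As $v'$ is independent of $x$, each $m'_l$ is $\nu$-sub-Gaussian, and so
$$\mathbb E\|m'\|_\infty\le\nu\sqrt{2\log(2k)}.$$

A wrong guess of $\varsigma$ costs at least $\Delta-2\|m'\|_\infty$. Apply (10) conditionally on $(\mathcal H_j,\xi,v')$. At every round of the block, for large $k$,
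$$\mathbb Er_t\ge\frac{k^{1/4}\nu}{20}-2\nu\sqrt{2\log(2k)}\ge\frac{k^{1/4}\nu}{40}.$$

It remains to bound the parameters. We have $r_t\le2\max_l\|v_l\|_2$, and Gaussian concentration gives $\Pr(\|v_l\|_2>3\nu\sqrt d)\le e^{-2d}$. By Cauchy–Schwarz, the event $\max_l\|v_l\|_2>3\nu\sqrt d$ contributes at most
$$2k\nu\sqrt d\,e^{-d}\le2d^{5/2}e^{-d}\nu\le\nu/80$$
to $\mathbb Er_t$. Condition the parameters on the complement, leaving the context rule unchanged. Since $3\nu\sqrt d\le\rho/2$, the parameters are now admissible. For fixed parameters, the context rule uses only past audits and private randomness, as the model permits. The expected total excess is at least $nk^{1/4}\nu/160$. □

### C.2 Proof of Theorem 1

Let $\rho=\sqrt d\,\epsilon_*$. Concatenate $J=\lceil n/(3n_*)\rceil\le\lfloor n/n_*\rfloor$ independent copies of Lemma 8, each of length $n_*$. In the remaining rounds, use zero contexts and zero means, and keep the last parameters.

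If $n_*=n$, the parameters never change. Otherwise, maximality of $n_*$ gives
$$\frac{2Vn_*}{n}\ge\frac{V(n_*+1)}n>\frac\rho{\sqrt2}.$$
The path length is then at most $(J-1)\rho\le n\rho/(3n_*)\le V$.

Earlier copies give the router only independent randomness, so Lemma 8 applies to each copy. Summing over the copies bounds the average over environments from below. Some environment attains at least that average. □

### C.3 Proof of Proposition 2

Set
$$k=\min\{K-1,\lfloor d/2\rfloor\},\qquad q=\Big\lfloor\frac{pn}{4d}\Big\rfloor\ge\frac{pn}{8d},\qquad \eta=\frac1{200}\sqrt{\frac dq},\qquad v=2\sqrt k\,\eta\,e_1.$$
Then $\|v\|_2\le1$. Expert 1 has loss identically zero. Every other expert has loss $x_t^\top v$ plus independent $\mathcal N(0,1/2)$ noise. We describe two stages, follow them with zero contexts, and truncate the stream at round $n$.

*First stage.* Present each basis vector until it has been audited $q$ times. By Markov's inequality, this takes at most $n/2$ rounds with probability at least $1/2$. The design is now $(\lambda+q)I$. The response sum of expert $j+1$ is $qv+\sqrt{q/2}\,g_j$, where the $g_j$ are independent standard Gaussian vectors.

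Construct orthonormal vectors $z_1,\dots,z_k$ with $z_j^\top v=\eta$ as follows. Let $U$ be the orthogonal complement of $z_1,\dots,z_{j-1}$, and let $v_U$ be the projection of $v$ onto $U$. Then $\|v_U\|_2^2=(4k-j+1)\eta^2\ge3\eta^2$. Let $g_j'$ be the projection of $g_j$ onto $U\cap v_U^\perp$, a space of dimension $d-j\ge d/2$. Put
$$z_j=a_j\frac{v_U}{\|v_U\|_2}-\sqrt{1-a_j^2}\,\frac{g_j'}{\|g_j'\|_2},\qquad a_j=\frac\eta{\|v_U\|_2}\le\frac1{\sqrt3}.$$
The space $U$ is independent of $g_j$. Thus $z_j^\top g_j$ is $a_j$ times a standard normal variable, minus $\sqrt{1-a_j^2}$ times a chi variable with $d-j$ degrees of freedom. For large $d$, it is at most $-\sqrt d/2$ with probability at least $0.9$.

*Second stage.* For $j=1,\dots,k$, present $\sqrt{k/d}\,z_j$ for $\lfloor n/(2k)\rfloor$ rounds. Each $z_j$ remains an eigenvector of the design. Consider a fixed round of block $j$, and let $N'$ count the earlier audits in that block. For every $\lambda$, the ridge prediction for expert $j+1$ has the sign of
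$$\Big(q+\frac kdN'\Big)\eta+\sqrt{q/2}\;z_j^\top g_j+\sqrt{k/d}\;\Xi,$$
where $\Xi$ is the sum of that expert's $N'$ audited noises in the block.

We have $\mathbb E[kN'/d]\le4q$. By Markov's inequality, the first term exceeds $0.25\sqrt{qd}$ with probability at most $0.1$. The third term has variance at most $2q$, so it exceeds $0.1\sqrt{qd}$ with probability at most $200/d$. The second term is below $-0.35\sqrt{qd}$ with probability at least $0.9$. For large $d$, the prediction is therefore negative with probability at least $3/4$.

In that case expert 1, whose prediction is zero, is not selected. The excess is then
$$\sqrt{k/d}\,\eta\ge\frac1{100}\sqrt{\frac{kd}{pn}}.$$
The second stage has at least $n/4$ rounds. Each lies within the horizon and incurs this excess with probability at least $1/4$. □

## D Fresh Geometry Without the Reset

We prove Theorem 4. Fix a $(0,0)$-regime $\mathcal I$ with start $\tau$. For $t\in\mathcal I$ and $\tau\le a\le t$, the ridge error of expert $i$ is
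$$x_t^\top G_{a,t}^{-1}\Big(\sum_{s=a}^{t-1}A_sx_s\zeta_{i,s}-\lambda v_i\Big).$$
By (E2) and Cauchy–Schwarz,
$$m_t\in\mathcal C_{a,t}\qquad(t\in\mathcal I,\ \tau\le a\le t).\tag{11}$$

### D.1 Stale windows are discarded in few steps

**Lemma 9 (Pointer movement).** *No advance during $\mathcal I$ starts from a pointer $a\ge\tau$. At most $3\gamma$ phases meet $\mathcal I$.*

*Proof.* Suppose the pointer is $a\ge\tau$. By (11), the intersection of boxes contains $m_t$, so it is nonempty. Every round $s$ so far in this phase satisfies $s\ge a\ge\tau$, so its intersection contains $m_s$ too. When $E_s>0$, coordinatewise projection gives $\varsigma_s(m_{i_s,s}-\widetilde m_{i_s,s})\le0$. Hence
$$Z_s\le\bar E_s\varsigma_s\zeta_{i_s,s}-\bar E_s^2/4,$$
and (E4) excludes an alarm. This proves the first claim.

Now consider an advance at $t\in\mathcal I$ from $a$ to $a'<\tau$. Maximality of $a'$ gives the first inequality in
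$$\log2<\Gamma_{a+1,t}-\Gamma_{a'+1,t}\le\Gamma_{a+1,\tau}-\Gamma_{a'+1,\tau}.$$
The second holds because, for $P\succeq0$, the function $G\mapsto\log\det(G+P)-\log\det G$ is nonincreasing in the semidefinite order.

The right sides telescope to at most $\Gamma_{1,\tau}\le\gamma$. So there are at most $\gamma/\log2$ such advances. By the first claim, at most one further advance occurs. The number of phases is therefore at most $2+\gamma/\log2\le3\gamma$. □

### D.2 Proof of the per-round bound

Let $a$ be the pointer used at round $t\in\mathcal I$. If $a\le\tau$, then both $m_t$ and $\widetilde m_t$ lie in $\mathcal C_{\tau,t}$. Hence
$$r_t\le2\|\widetilde m_t-m_t\|_\infty\le4b_{\tau,t}.$$

If $a>\tau$, the pointer was set at some round $t'\in[a,t]$. By Lemma 9, it came from some $a_0<\tau$. The advance rule gives $\det G_{a_0+1,t'}\le2\det G_{a,t'}$. The eigenvalues of $G_{a,t'}^{-1}G_{a_0+1,t'}$ are all at least $1$ and have product at most $2$. Therefore
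$$G_{\tau,t'}\preceq G_{a_0+1,t'}\preceq2G_{a,t'}.$$
Later audits preserve the outer inequality, so $u_{a,t}\le2u_{\tau,t}$. Also $\Gamma_{a,t}\le\Gamma_{\tau,t}$. Both $m_t$ and $\widetilde m_t$ lie in $\mathcal C_{a,t}$, and thus
$$r_t\le4b_{a,t}\le4\sqrt2\,b_{\tau,t}.$$
This proves (5). □

### D.3 Proof of the cumulative bound

Recall that $F_t=\|\widehat m_t-m_t\|_\infty$, and put $X=\sum_{t\in\mathcal I}A_t\bar F_t^2$. Delete from $\mathcal I$ its last round, the last round of every phase, and every audited round with $F_t>\kappa$. By Lemma 9, at most $M=3\gamma+X/(2L)$ rounds are deleted.

The remaining rounds form at most $M$ runs. Each run lies within one phase and raises no alarm, so $\sum A_tZ_t\le2L$ on it.

At an audited round of a run, we have $F_t=\bar F_t$ and $\varsigma_t(m_{i_t,t}-\widetilde m_{i_t,t})\ge E_t-F_t$. Since $\bar E_t\bar F_t\le\bar E_t^2/4+\bar F_t^2$, it follows that
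$$Z_t\ge\tfrac12\bar E_t^2-\bar F_t^2+\bar E_t\varsigma_t\zeta_{i_t,t}.$$
By (E4), each run satisfies
$$\sum A_t\bar E_t^2\le4\sum A_t\bar F_t^2+16L.$$
A deleted round contributes at most $2L$ to $\sum A_t\bar E_t^2$. Therefore
$$\sum_{t\in\mathcal I}A_t\bar E_t^2\le4X+18LM=13X+54L\gamma.$$

Finally, $r_t\le2(E_t+F_t)$, so $\bar r_t^2\le8(\bar E_t^2+\bar F_t^2)$. The proof of (9) does not depend on which expert is deployed. With $\epsilon=V=0$, it gives $X\le CQ$, where $Q=\gamma\min\{\gamma,L\sqrt K\}\ge L\gamma$. Thus $\sum_{t\in\mathcal I}A_t\bar r_t^2\le CQ$, and (E5) proves (6). □
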